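# LOSSLESS MATRIX SPARSIFICATION AND COMPLETION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that sparsification need not perturb the leading singular values and vectors of a matrix at all. For $N\ge n$ and $m\ge 64N$, every $N\times n$ matrix $A$ has an unbiased sparsifier with at most $m$ nonzero entries whose singular value decomposition agrees with that of $A$ above the level $8\|A\|_F\sqrt{N/m}$. For low rank matrices with any prescribed spectrum, we determine the worst-case cost of exactness up to a constant factor. For a typical well-conditioned matrix of rank $1\ll r\ll n/\log n$, the cost is $(1+o(1))\,r(N+n-r)$ entries, the number of degrees of freedom. As an application, nuclear norm minimization recovers every matrix of rank $r$ from $6(r+1)(N+n)$ suitably chosen entries, and a typical one from $(1+o(1))\,r(N+n-r)$ entries.

## 1. Introduction

A sparsifier of a matrix $A$ is a sparse matrix $S$ meant to stand in for $A$. Since the work of Achlioptas and McSherry [1], the usual construction has been to sample entries independently and rescale them so that $\mathbb ES=A$; see for instance [8, 20]. One then bounds $\|S-A\|$ and applies a perturbation inequality. O'Rourke, Vu and Wang [23] showed that the last step loses a great deal: for matrices of small rank, the relative error in the leading singular values is the square of what Weyl's inequality predicts.

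We ask whether any error is necessary. If the entries may be chosen dependently, it is not. With the same number of entries, one can preserve exactly every singular value above the noise level, together with its singular vectors. This requires no assumption on rank, gaps or coherence. We also find how many entries exactness requires, both in the worst case and for typical matrices.

The closest earlier question we know is that of Babecki, Steinerberger and Thomas [5]. They introduced reweighted subgraphs with the same first $k$ Laplacian eigenpairs as a given graph, described their geometry, and proposed a dimension count as a heuristic for their size. Sparsifiers that preserve null spaces, or the stationary vectors of a random walk, appear in [18] and [2]. Our proofs build on discrepancy methods, whose history we discuss in Section 4.

**Remark 1.** Our construction takes the leading singular vectors as input. It shows what a sparse matrix can retain, but it is not a faster way to compute those vectors.

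Section 2 states the results on sparsification. Section 3 derives the upper bounds from a general rounding inequality, which is the subject of Section 4. Section 5 treats matrix completion. The remaining proofs are in the appendices.

### 1.1. Notation

Matrices are real. Throughout, $A$ is a nonzero $N\times n$ matrix with $N\ge n$ and singular value decomposition $A=\sum_j\sigma_ju_jv_j^T$, where $\sigma_1\ge\sigma_2\ge\cdots$. We write $A_k$ for the sum of the first $k$ terms, and $A_{\ge\tau}$ for the sum of the terms with $\sigma_j\ge\tau$.

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The sum of the absolute values of the entries is $\|\cdot\|_1$, and $\operatorname{nnz}$ counts nonzero entries. Orthogonality of matrices refers to $\langle X,Y\rangle=\operatorname{tr}X^TY$. We write $a\ll b$ for $a=o(b)$, and set
$$d_k:=k(N+n-k),\qquad K_k:=d_k+2(N+n+1).$$

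## 2. New results

**Question 2.** How sparse can a matrix be if its leading singular values and singular vectors are exactly those of $A$?

We first recall what independent sampling achieves. Let $\tilde S$ keep each entry independently with probability $\frac m2\big(a_{ij}^2/\|A\|_F^2+|a_{ij}|/\|A\|_1\big)$, assumed to be at most 1, and rescale it so that $\mathbb E\tilde S=A$. Put
$$\epsilon_j:=\frac{\|A\|_F}{\sigma_j}\sqrt{\frac{N\log 2N}{m}}.$$

**Theorem 3** ([23, Theorem 5]). *Suppose that $\epsilon_1\le1$ and that $A$ has rank $r\le\frac14\log\frac{N\log N}{\sqrt m}$. For fixed $\varepsilon>0$, large $N,n$ and $j\le r$, with probability at least $1-\varepsilon$,*
$$|\sigma_j(\tilde S)/\sigma_j-1|=O(\sqrt j\,\epsilon_j^2).$$

No choice of independent entries removes this error. Let $A$ be the all-ones matrix, and let $S$ be unbiased with independent entries and $\mathbb E\operatorname{nnz}(S)\le m$. By Cauchy–Schwarz, $\sum\operatorname{Var}s_{ij}\ge (Nn)^2/m-Nn$. Hence
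$$\mathbb E\|S\|^2\ge\mathbb E\|Sv_1\|^2\ge\|A\|^2\Big(1+\frac Nm-\frac1n\Big).$$

Call a random matrix $S$ an *unbiased $m$-sparsifier* of $A$ if $\mathbb ES=A$ and, in every outcome, $\operatorname{nnz}(S)\le m$ and each $s_{ij}$ is a nonnegative multiple of $a_{ij}$. We do not require $m$ to be an integer.

**Theorem 4.** *Let $m\ge64N$ and $\tau:=8\|A\|_F\sqrt{N/m}$. There is an unbiased $m$-sparsifier $S$ of $A$ such that, in every outcome,*
$$S_{\ge\tau}=A_{\ge\tau}\qquad\text{and}\qquad\|S-A\|<\tau/2.$$
*Given the singular value decomposition of $A$, one can sample $S$ in expected polynomial time in real arithmetic.*

Thus the error in $\sigma_j$, $u_j$ and $v_j$ is zero whenever $\epsilon_j\le\frac18\sqrt{\log2N}$. For large $N$, this covers the whole range in which Theorem 3 is informative. Taking $\tau=\|A\|$ shows that every matrix is an average of matrices with the same spectral norm and at most $64N\|A\|_F^2/\|A\|^2$ nonzero entries.

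Theorem 4 follows from a more precise statement.

**Theorem 5.** *Let $0\le k\le n$ and $m>K_k$. There is an unbiased $m$-sparsifier $S$ of $A$ such that, in every outcome,*
$$Sv_j=\sigma_ju_j,\qquad S^Tu_j=\sigma_jv_j\qquad(1\le j\le k),\tag{1}$$
$$\|S-A\|<\frac{\sqrt N+\sqrt n}{\sqrt m-\sqrt{K_k}}\,\|A\|_F.\tag{2}$$

For special matrices, such as the numerically sparse ones of [8], there are better bounds than (2). Any such bound can be combined with (1), at an additive cost in sparsity.

**Theorem 6.** *Let $T$ be any $N\times n$ matrix, $1\le k\le n$ and $\gamma>0$. There is a matrix $S$ satisfying (1) with*
$$\operatorname{nnz}(S)\le\operatorname{nnz}(T)+\big(\sqrt{K_k}+\gamma\sqrt{kN}\big)^2,\qquad\|S-A\|\le(1+3/\gamma)\|T-A\|.$$

Now let $A$ have rank $r$. Call $S$ a *lossless sparsifier* of $A$ if $S_r=A$ and $\sigma_{r+1}(S)<\sigma_r$, where $\sigma_{n+1}(S):=0$. Let $\operatorname{ls}(A)$ be the least number of nonzero entries of such a matrix, with no restriction on their positions or signs. Define
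$$s:=\frac{\sigma_1^2+\dots+\sigma_r^2}{\sigma_r^2}\ge r.$$
Choosing $m$ so that the right side of (2) equals $\sigma_r$, and using $K_r\le7rN$, we get
$$\operatorname{ls}(A)\le\Big((\sqrt N+\sqrt n)\sqrt s+\sqrt{K_r}\Big)^2\le22Ns.\tag{3}$$
The next result matches this bound, even if a sizeable error is allowed.

**Theorem 7.** *Let $r\le n/4$ and $\sigma_1\ge\dots\ge\sigma_r>0$. There is a matrix $A$ of rank $r$ with these singular values such that, for $0\le\varepsilon\le1/4$, every $S$ with $\|S_r-A\|\le\varepsilon\sigma_r$ satisfies*
$$\operatorname{nnz}(S)\ge\Big(\frac{1-2r/n-2\varepsilon}{1+\varepsilon}\Big)^2\frac{Nns}{n+s}.$$

For each such spectrum, the worst-case value of $\operatorname{ls}(A)$ is therefore $\Theta(N\min\{n,s\})$. Moreover, error zero costs only a constant factor more than error $\sigma_r/8$.

If $r\ll s\ll n\ll N$, the worst-case value is $(1+o(1))Ns$. In particular, the right side of (2) cannot be multiplied by a constant less than 1. For square matrices with $r\ll s\ll n$, our two bounds differ by a factor $4+o(1)$.

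For typical matrices we can determine the constant, for every aspect ratio.

**Theorem 8.** *Let $A=U\Sigma V^T$, where $U$ and $V$ are independent uniformly random orthonormal $r$-frames in $\mathbb R^N$ and $\mathbb R^n$, and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ is deterministic. If $\sigma_1/\sigma_r=O(1)$ and $1\ll r\ll n/\log n$, then*
$$\frac{\operatorname{ls}(A)}{r(N+n-r)}\longrightarrow1\quad\text{in probability.}$$

So a typical low rank matrix is the truncated singular value decomposition of a matrix with asymptotically one nonzero entry per degree of freedom.

## 3. Proofs of Theorems 4, 5, 6 and 8

### 3.1. The intuition

Let $U_k=(u_1,\dots,u_k)$ and $V_k=(v_1,\dots,v_k)$. The space
$$\mathcal T_k:=\{U_kY^T+XV_k^T:\ X\in\mathbb R^{N\times k},\ Y\in\mathbb R^{n\times k}\}$$
has dimension $d_k$, and (1) says exactly that $S-A\perp\mathcal T_k$. Only $O(m/N)$ singular values can exceed the noise level $\|A\|_F\sqrt{N/m}$. Preserving all of them therefore imposes $O(m)$ linear equations, which is comparable to the number of entries available.

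Linear algebra alone solves (1) with $d_k$ nonzero entries. Such a solution may have enormous new singular values, so that the preserved ones are no longer the leading ones. The task is to solve the equations while keeping $S-A$ as small as a random matrix.

For Theorem 8 there is a further saving. A typical low rank matrix is determined, up to a small spectral error, by its unusually large entries. As a result, it can be approximated with $o(rN)$ entries, and only the cost of the equations remains.

### 3.2. Proofs of Theorems 4, 5 and 6

For a matrix $B$ with rows $B_{i\cdot}$ and columns $B_{\cdot j}$, let
$$\Lambda(B):=\sum_i\|B_{i\cdot}\|_1^2+\sum_j\|B_{\cdot j}\|_1^2.$$
The following lemma is proved in Section 4.

**Lemma 9.** *Let $B$ be a nonzero $N\times n$ matrix.*

(i) *Let $\mathcal W$ be a space of $N\times n$ matrices, and let $m>K:=\dim\mathcal W+2(N+n+1)$. There is an unbiased $m$-sparsifier $S$ of $B$ such that, in every outcome,*
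$$S-B\perp\mathcal W,\qquad\|S-B\|<\frac{\sqrt N+\sqrt n}{\sqrt m-\sqrt K}\,\|B\|_F.$$
*If $m\ge4K$, it can be sampled in expected polynomial time.*

(ii) *For every $\nu>0$, there is a matrix $S$ with $\operatorname{nnz}(S)\le\Lambda(B)/\nu^2+12N$ and $\|S-B\|\le3\nu$.*

Theorem 5 is part (i) with $B=A$ and $\mathcal W=\mathcal T_k$.

*Proof of Theorem 4.* Let $t:=\|A\|_F^2/\tau^2=m/(64N)\ge1$, and let $k$ be the number of singular values larger than $\tau/2$. Then $k\le4t$, so
$$K_k\le2kN+6N\le14tN<m/4.$$
Theorem 5 gives $\|S-A\|<4\|A\|_F\sqrt{N/m}=\tau/2$, and Lemma 9(i) gives the running time.

Write $S=A_k+W$. Then $U_k^TW=0$, $WV_k=0$ and $\|W\|<\tau$. A singular value decomposition of $S$ is thus obtained by joining those of $A_k$ and $W$. Hence $S_{\ge\tau}=(A_k)_{\ge\tau}=A_{\ge\tau}$. ∎

*Proof of Theorem 6.* Let $E=A-T$, and let $\Delta$ be the orthogonal projection of $E$ onto $\mathcal T_k$. With $P=U_kU_k^T$ and $Q=V_kV_k^T$,
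$$\Delta=PE+(I-P)EQ,\qquad E-\Delta=(I-P)E(I-Q).$$
Thus $\|\Delta\|_F^2\le2k\|E\|^2$ and $\|E-\Delta\|\le\|E\|$.

If $\Delta=0$, take $S=T$. Otherwise, apply Lemma 9(i) to $\Delta$ with $\mathcal W=\mathcal T_k$ and $\sqrt m=\sqrt{K_k}+\gamma\sqrt{kN}$. Any outcome $\Delta'$ satisfies $\|\Delta'-\Delta\|\le(3/\gamma)\|E\|$. Set $S=T+\Delta'$. Then
$$S-A=(\Delta'-\Delta)-(E-\Delta)$$
is orthogonal to $\mathcal T_k$ and obeys the required bound. ∎

### 3.3. Proof of Theorem 8

Normalize $\sigma_r=1$. The next lemma is proved in Appendix C.

**Lemma 10.** *Under the assumptions of Theorem 8, for each fixed $\varepsilon>0$ one can couple $A$ with a random matrix $T$ such that $\|T-A\|\to0$ in probability and $\mathbb E\Lambda(T)\le\varepsilon rN$ for large $n$.*

Fix $\gamma\in(0,1)$. Put $\nu=\gamma/20$ and $\varepsilon=\gamma^2\nu^2$. By Markov's inequality, with probability at least $1-\gamma-o(1)$ we have $\|T-A\|\le\nu$ and $\Lambda(T)\le\gamma\nu^2rN$. On this event, Lemma 9(ii) gives $T'$ with
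$$\operatorname{nnz}(T')\le\gamma rN+12N,\qquad\|T'-A\|\le\gamma/5.$$
Apply Theorem 6 to $T'$ with $k=r$. The resulting $S$ satisfies (1) and $\|S-A\|\le(\gamma+3)/5<1$, so it is a lossless sparsifier. Since $rN\le d_r$, $N=o(d_r)$ and $K_r=(1+o(1))d_r$,
$$\operatorname{ls}(A)\le\big((1+\gamma)^2+\gamma+o(1)\big)d_r.$$
As $\gamma$ is arbitrary, this proves the upper bound.

For the lower bound, fix a set $\Omega$ of positions. On the open set $\{S\in\mathbb R^\Omega:\sigma_r(S)>\sigma_{r+1}(S)\}$, the leading $r$-dimensional left and right singular subspaces depend smoothly on $S$. This map takes values in a product of Grassmannians of dimension $d_r-r^2$. If $|\Omega|<d_r-r^2$, its image has measure zero. There are finitely many sets $\Omega$, so almost surely $\operatorname{ls}(A)\ge d_r-r^2=(1-o(1))d_r$. ∎

## 4. A general rounding inequality

Both parts of Lemma 9 come from one statement, which converts any independent sampling scheme into a dependent one that respects prescribed equations.

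Let $B$ be an $N\times n$ matrix. For each nonzero entry choose $p_{ij}\in(0,1]$, and let $\rho_{ij}:=b_{ij}^2(1/p_{ij}-1)$ be its variance under independent sampling. For zero entries put $p_{ij}=\rho_{ij}=0$. Suppose that $\nu_1,\nu_2>0$ satisfy
$$\max_i\sum_j\rho_{ij}\le\nu_1^2,\qquad\max_j\sum_i\rho_{ij}\le\nu_2^2.\tag{4}$$

**Theorem 11.** *Let $\mathcal W$ be a space of $N\times n$ matrices, and let $f>K:=\dim\mathcal W+2(N+n+1)$. Put $c:=f/(f-K)$. There is an unbiased $(f+\sum p_{ij})$-sparsifier $S$ of $B$ such that, in every outcome,*
$$S-B\perp\mathcal W,\qquad\|S-B\|<\sqrt c\,(\nu_1+\nu_2).$$
*It can be sampled in expected time polynomial in $N$ and $c$, in real arithmetic.*

Resolvent barriers for sparsification originate in [7] and were combined with discrepancy in [24]. Linear-size sparsifiers of positive semidefinite sums under exact linear constraints are given in [21] and [15]. Unbiased roundings with spectral bounds in every outcome appear in [3, 13].

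Our proof is a martingale walk in the style of [6]. The idea of keeping the unspent variance as a reserve inside the barrier comes from Lehner's formula [22] and its use in recent Kadison–Singer algorithms [14, 17, 19]. We add the diagonal correction (8), which gives the constant in Theorem 11.

*Proof of Lemma 9.* For (i), take
$$f=\sqrt{mK},\qquad\rho=\frac{\|B\|_F^2}{m-f},\qquad p_{ij}=\frac{b_{ij}^2}{b_{ij}^2+\rho}.$$
Then $\sum p_{ij}\le m-f$ and $\rho_{ij}\le\rho$, so we may take $\nu_1^2=n\rho$ and $\nu_2^2=N\rho$. Here $c=\sqrt m/(\sqrt m-\sqrt K)$, whence $c\rho=\|B\|_F^2/(\sqrt m-\sqrt K)^2$. If $m\ge4K$, then $c\le2$.

For (ii), use probabilities of the type considered in [8]:
$$p_{ij}=\min\big\{1,\ \nu^{-2}|b_{ij}|\,(\|B_{i\cdot}\|_1+\|B_{\cdot j}\|_1)\big\}.$$
Then $\sum p_{ij}\le\Lambda(B)/\nu^2$, and (4) holds with $\nu_1=\nu_2=\nu$. Take $\mathcal W=\{0\}$ and $f=2K\le12N$. ∎

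*Proof of Theorem 11.* If all $\rho_{ij}$ vanish, take $S=B$. Otherwise we may assume equality in (4), so that $\nu_1/\nu_2$ and $\nu_2/\nu_1$ are at most $\sqrt N$. Rescale $B$ so that $c\nu_1\nu_2=1$.

*The box.* For a position $e=(i,j)$, let $[-\alpha_e,\beta_e]$ be the interval with endpoints $-b_e$ and $b_e(1/p_e-1)$. If $b_e=0$, let it be $\{0\}$. Let $\mathcal Q$ be the product of these intervals. For $X\in\mathcal Q$, put
$$\rho_e(X):=(\beta_e-x_e)(x_e+\alpha_e)\ge0,$$
so that $\rho_e(0)=\rho_e$. Call $e$ *free* if $\rho_e(X)>0$, that is, if $x_e$ is interior to its interval.

*The barrier.* Let $L=N+n$, and index the coordinates of $\mathbb R^L$ by the rows followed by the columns. Let $D(X)$ be the diagonal matrix of row sums and column sums of $(\rho_e(X))$. Define
$$\widehat X:=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad M(X):=I-\widehat X+c\big(D(0)-D(X)\big).$$
If $X\in\mathcal Q$ and $M(X)\succ0$, then $\widehat X\prec\operatorname{diag}\big((1+c\nu_1^2)I_N,\,(1+c\nu_2^2)I_n\big)$. Consequently
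$$\|X\|^2<(1+c\nu_1^2)(1+c\nu_2^2)=c(\nu_1+\nu_2)^2.\tag{5}$$
With $q:=4LNn$ and $\phi(x):=x+x^q$, set
$$\Phi(X):=\sum_{a=1}^L\phi\big((M(X)^{-1})_{aa}\big).$$
Call $X\in\mathcal Q$ *admissible* if $M(X)\succ0$, $\Phi(X)\le2L$, and
$$X\perp\mathcal W,\qquad\sum_{e:\,b_e\ne0}p_ex_e/b_e=0.\tag{6}$$
Since $M(0)=I$, the zero matrix is admissible. The following step is proved in Appendix A.

**Lemma 12.** *There is an absolute constant $C$ such that the following holds with $t_0:=(cL)^{-C}$. If $X$ is admissible and has more than $f$ free positions, one can compute in polynomial time a matrix $H$, supported on these positions and with $\|H\|_F=1$, such that $X+tH$ is admissible whenever $|t|\le t_0$ and $X+tH\in\mathcal Q$.*

*The walk.* Start at $X=0$. While more than $f$ positions are free, take $H$ from Lemma 12 and the largest $t\le t_0$ for which both $X\pm tH$ lie in $\mathcal Q$. Move to one of these two points, each with probability $1/2$. By (5), this is a bounded martingale.

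A step with $t<t_0$ permanently freezes a position with probability at least $1/2$. The expected number of such steps is therefore at most $2Nn$. A step with $t=t_0$ increases $\|X\|_F^2$ by $t_0^2$ in conditional expectation. Since (5) gives $\|X\|_F^2\le n(1+\sqrt N)^2$, the expected number of these steps is at most $n(1+\sqrt N)^2/t_0^2$. So the walk stops in expected polynomial time, and its final value satisfies $\mathbb EX=0$.

Put $S=B+X$. For $b_e\ne0$, the numbers $p_es_e/b_e$ lie in $[0,1]$, and by (6) they sum to $\sum p_e$. All but at most $f$ of them equal 0 or 1. Hence $\operatorname{nnz}(S)\le f+\sum p_e$. The remaining claims follow from (5) and (6). ∎

## 5. Matrix recovery

Sparsification and completion are treated in [23] as two applications of one perturbation bound. In the exact setting the link is direct: a lossless sparsifier of $UV^T$ is precisely a strict dual certificate, in the sense of Candès and Recht [9], for the rank $r$ matrix $A=U\Sigma V^T$.

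Let $\operatorname{nc}(A)$ be the least size of a set $\Omega$ for which $A$ is the unique solution of
$$\text{minimize }\|Z\|_*\quad\text{subject to}\quad z_{ij}=a_{ij}\ \text{ for }(i,j)\in\Omega.\tag{7}$$

Sampling according to leverage scores gives $\operatorname{nc}(A)=O(rN\log^2N)$ [11]. For square matrices of coherence $\mu$, recent work shows that $O(\mu rN\log N)$ uniformly random entries suffice [16, 27]. If entries are replaced by Gaussian linear measurements, about $3d_r$ suffice [10], and the factor 3 is asymptotically the true threshold for square matrices with $r/n$ small [4].

**Theorem 13.** *Every $N\times n$ matrix $A$ of rank $r$ satisfies*
$$\operatorname{nc}(A)\le6(r+1)(N+n).$$
*If $U,V$ are random as in Theorem 8 and $1\ll r\ll n/\log n$, then, whatever the positive singular values,*
$$\frac{\operatorname{nc}(A)}{r(N+n-r)}\longrightarrow1\quad\text{in probability.}$$

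The set $\Omega$ depends on $U$ and $V$, so this is not a sampling rule for an unknown matrix. It says that, with the right entries, the convex relaxation typically needs asymptotically no more data than the dimension count demands.

*Proof.* Let $Y=UV^T+W$ be a lossless sparsifier of $UV^T$. Thus $U^TW=0$, $WV=0$ and $\|W\|<1$. The space $\mathcal L=\{UCV^T:C\in\mathbb R^{r\times r}\}$ has dimension $r^2$, so some $r^2$ positions determine its elements. Let $\Omega$ consist of these positions and the support of $Y$.

Let $Z=\sum_j\sigma_j'u_j'v_j'^T$ be feasible in (7), with all $\sigma_j'>0$. Then
$$\|A\|_*=\langle Y,A\rangle=\langle Y,Z\rangle=\sum_j\sigma_j'\,u_j'^TYv_j'\le\|Z\|_*.$$
Equality forces $u_j'^TYv_j'=1$ for all $j$. Since $\|W\|<1$, the vectors $u_j'$ and $v_j'$ then lie in the ranges of $U$ and $V$. So $Z\in\mathcal L$, and hence $Z=A$. This proves
$$\operatorname{nc}(A)\le\operatorname{ls}(UV^T)+r^2.$$
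By (3) with $s=r$, the right side is at most
$$4r(N+n)+2K_r+r^2\le6(r+1)(N+n).$$
In the random case, Theorem 8 shows that it is $(1+o(1))d_r$ in probability.

Conversely, fix $\Omega$. The rank $r$ matrices that are recovered uniquely from $\Omega$ form a semialgebraic set which projects injectively into $\mathbb R^\Omega$. Its dimension is thus at most $|\Omega|$, and so is the dimension of the set of their pairs of singular subspaces. As in Section 3.3, $\operatorname{nc}(A)\ge d_r-r^2$ almost surely. ∎

## Appendix A. Proof of Lemma 12

Write $M=M(X)$ and $G=M^{-1}$, and set
$$P:=G\operatorname{diag}\big(\phi'(G_{aa})\big)G\succ0.$$
Since $\Phi(X)\le2L$, Bernoulli's inequality gives
$$G_{aa}\le g:=(2L)^{1/q}\le1+\frac1{2Nn}.$$

*Expansion of the potential.* Let $H=(h_e)$ be supported on the free positions. Each $\rho_e$ is a quadratic polynomial with leading coefficient $-1$. Therefore
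$$M(X+tH)=M-tZ+ct^2\Gamma.$$
Here $Z$ is $\widehat H$ plus a diagonal matrix that depends linearly on $H$, and $\Gamma$ is the diagonal matrix of row and column sums of $(h_e^2)$. Inverting,
$$M(X+tH)^{-1}=G+tGZG+t^2(GZGZG-cG\Gamma G)+O(t^3).$$
If $GZG$ has zero diagonal, it follows that
$$\Phi(X+tH)=\Phi(X)+t^2\big(\operatorname{tr}(PZGZ)-c\operatorname{tr}(P\Gamma)\big)+O(t^3).$$
Note that $\operatorname{tr}(P\Gamma)=\sum_e\omega_eh_e^2$, where $\omega_e:=P_{ii}+P_{jj}$ for $e=(i,j)$.

*The diagonal correction.* The form $[Y,Y']:=\operatorname{tr}(PYGY')$ is an inner product on symmetric matrices. Let $\mathbf e_a$ be the coordinate vectors of $\mathbb R^L$. For a free position $e=(i,j)$, define
$$Y_e:=\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T-\theta_e\,\mathbf e_i\mathbf e_i^T,\qquad\theta_e:=\frac{G_{ij}}{G_{ii}}+\frac{P_{ij}}{P_{ii}}.\tag{8}$$
Direct expansion gives
$$\begin{aligned}[Y_e,Y_e]&=P_{ii}G_{jj}+P_{jj}G_{ii}+2P_{ij}G_{ij}-\frac{(P_{ii}G_{ij}+G_{ii}P_{ij})^2}{P_{ii}G_{ii}}\\&\le P_{ii}G_{jj}+P_{jj}G_{ii}\ \le\ g\,\omega_e.\end{aligned}\tag{9}$$

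*Choice of direction.* Let $F>f$ be the number of free positions. Impose the following linear conditions on $H$:

- $H$ satisfies (6);
- $Z$ and $\sum_eh_eY_e$ have the same diagonal, and hence are equal;
- $GZG$ has zero diagonal.

These are at most $\dim\mathcal W+1+2L=K-1$ equations. Their solution space $\mathcal H$ has dimension at least $F-K+1$.

Give $\mathbb R^F$ the inner product $\sum\omega_eh_eh_e'$. By (9), the positive semidefinite form $H\mapsto[\sum h_eY_e,\sum h_eY_e]$ has trace at most $gF$. So every orthogonal basis of $\mathcal H$ contains an $H$ with
$$\operatorname{tr}(PZGZ)\le\frac{gF}{F-K+1}\operatorname{tr}(P\Gamma).$$
Since $f<F\le Nn$,
$$\frac{gF}{F-K+1}=g\,\frac F{F-K}\Big(1-\frac1{F-K+1}\Big)\le c\Big(1-\frac1{2Nn}\Big).$$
Normalize this $H$ so that $\|H\|_F=1$. Then $t\mapsto\Phi(X+tH)$ has zero derivative at 0, and its coefficient of $t^2$ is at most $-\min_e\omega_e/(2Nn)$. Finding $H$ requires only matrix inversion, Gaussian elimination and orthogonalization.

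*Step size.* Call a quantity *moderate* if its absolute value is at most a fixed power of $cL$. We have
$$\|G\|\le\operatorname{tr}G\le2L,\qquad\|M\|\le\operatorname{tr}M\le L(1+\sqrt N),\qquad1\le\phi'(G_{aa})\le1+2Lq.$$
So $G$, $P$ and their inverses have moderate norms. Hence $\theta_e$, $1/\omega_e$ and $\|Z\|=\|\sum h_eY_e\|$ are moderate. Also $\|\Gamma\|\le1$.

There is therefore $t_1>0$, with $1/t_1$ moderate, such that for $|t|\le t_1$ we have $M(X+tH)\succeq M/2$ and the diagonal entries of $M(X+tH)^{-1}$ lie in $[0,g(1+1/q)]$. On this interval $x^q\le6L$, so the first three derivatives of $\phi$ are moderate. Thus the third derivative of $t\mapsto\Phi(X+tH)$ is moderate on $[-t_1,t_1]$. By Taylor's theorem, $\Phi(X+tH)\le\Phi(X)$ for $|t|\le(cL)^{-C}$, if $C$ is a large enough absolute constant. ∎

## Appendix B. Proof of Theorem 7

*The matrix.* Let $h<2r$ be the least power of two with $h\ge r$, and let $n'=h\lfloor n/h\rfloor>n-2r$. Take $r$ rows of an $h\times h$ Hadamard matrix, repeat each coordinate $\lfloor n/h\rfloor$ times, pad with zeros and normalize. This gives orthonormal vectors $v_1,\dots,v_r\in\mathbb R^n$.

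Let $u_1,\dots,u_r$ be the normalized indicators of disjoint sets of rows, of sizes
$$N_j=\Big\lceil\frac{(N-r)\sigma_j^2}{\sigma_1^2+\dots+\sigma_r^2}\Big\rceil.$$
These sizes sum to at most $N$. Set $A=\sum\sigma_ju_jv_j^T=U\Sigma V^T$.

The matrix $F:=\sum_j\sqrt{N_jn'}\,u_jv_j^T$ has entries in $\{0,\pm1\}$, and
$$\langle F,A\rangle\ge\sqrt{(N-r)n'}\,\|A\|_F\ge(1-2r/n)\sqrt{Nn}\,\|A\|_F.\tag{10}$$

*The bound.* Suppose that $\|S_r-A\|\le\varepsilon\sigma_r$. By Weyl's inequality, $\sigma_j(S)\le(1+\varepsilon)\sigma_{\min\{j,r\}}$ for all $j$. In particular,
$$\|S-S_r\|\le(1+\varepsilon)\sigma_r,\qquad\|S\|_F^2\le(1+\varepsilon)^2(s+n)\sigma_r^2.\tag{11}$$

Let $P$ and $Q$ be the projections onto the leading $r$-dimensional left and right singular subspaces used to form $S_r$. Since $(I-P)U=(I-P)(A-S_r)V\Sigma^{-1}$, we have $\|(I-P)U\|\le\varepsilon$. Likewise $\|(I-Q)V\|\le\varepsilon$. As $S-S_r=(I-P)(S-S_r)(I-Q)$,
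$$\|U^T(S-A)V\|\le\varepsilon\sigma_r+\varepsilon^2(1+\varepsilon)\sigma_r\le2\varepsilon\sigma_r.$$
Because $F=UU^TFVV^T$, this implies
$$|\langle F,S-A\rangle|\le\|F\|_F\cdot2\varepsilon\sigma_r\sqrt r\le2\varepsilon\sqrt{Nn}\,\|A\|_F.$$
Together with (10), we obtain
$$(1-2r/n-2\varepsilon)\sqrt{Nns}\;\sigma_r\le\langle F,S\rangle\le\|S\|_1\le\sqrt{\operatorname{nnz}(S)}\,\|S\|_F.$$
The theorem now follows from (11). ∎

## Appendix C. Proof of Lemma 10

We use the following consequence of [25, Theorem 5.1]. For independent random vectors $\xi_i\in\mathbb R^D$ and an absolute constant $C$,
$$\mathbb E\Big\|\sum_i\xi_i\xi_i^T\Big\|\le2\Big\|\sum_i\mathbb E\xi_i\xi_i^T\Big\|+C\log(2D)\,\mathbb E\max_i\|\xi_i\|^2.\tag{12}$$
Splitting off the linear Hermite term, as we do below, is a standard device for kernel random matrices; see [12].

*Gaussian model.* Let $\kappa$ be a constant with $1=\sigma_r\le\sigma_1\le\kappa$. Let $X\in\mathbb R^{N\times r}$ and $Y\in\mathbb R^{n\times r}$ be independent standard Gaussian matrices with rows $x_i$ and $y_j$. We may take $U=X(X^TX)^{-1/2}$ and $V=Y(Y^TY)^{-1/2}$.

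Since $r=o(n)$, all singular values of $X/\sqrt N$ and $Y/\sqrt n$ tend to 1 uniformly, in probability [26, Corollary 5.35]. So $A':=X\Sigma Y^T/\sqrt{Nn}$ satisfies $\|A'-A\|\to0$ in probability. Put
$$w_j=\|\Sigma y_j\|,\qquad z_j=\Sigma y_j/w_j,\qquad g_{ij}=\langle x_i,z_j\rangle,\qquad R_{jk}=\langle z_j,z_k\rangle.$$
Then $a'_{ij}=w_jg_{ij}/\sqrt{Nn}$. Given $Y$, the rows of $(g_{ij})$ are independent centered Gaussian vectors whose covariance is the correlation matrix $R$.

Let $\theta_j=y_j/\|y_j\|$, which is uniform on the sphere and independent of $\|y_j\|$. We have $w_j\le\kappa\|y_j\|$ and $|R_{12}|\le|\theta_1^T\Sigma^2\theta_2|$. The $2p$-th moment of the last quantity is $O(r^{-p})$ for fixed $p$. Therefore
$$\mathbb Ew_j^2\le\kappa^2r,\qquad\mathbb Ew_1w_2R_{12}^2=O(1),\qquad\mathbb Ew_1^2w_2^2R_{12}^6=O(1/r).\tag{13}$$

*Definition of $T$.* Fix $b>0$ with $2\kappa^2/b^2<\varepsilon$, and let $g$ be standard Gaussian. Let $\psi(x)=\lambda\operatorname{sign}(x)\mathbf 1_{\{|x|>b\}}$, where $\lambda$ is chosen so that $\mathbb Eg\psi(g)=1$. Then $\mathbb E|\psi(g)|\le1/b$. Set
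$$t_{ij}:=w_j\psi(g_{ij})/\sqrt{Nn}.$$
From here on, implied constants may depend on $b$ and $\kappa$. Recall that the orthonormal Hermite polynomials $H_p$ satisfy
$$\mathbb E[H_p(g_{ij})H_{p'}(g_{ik})\mid Y]=\delta_{pp'}R_{jk}^p.$$

*The bound on $\Lambda(T)$.* Given $Y$, the entries of each column are independent. So
$$\mathbb E\sum_j\|T_{\cdot j}\|_1^2\le\kappa^2r\,(N/b^2+\lambda^2).$$
The function $|\psi|$ is even, so its Hermite expansion has no linear term. Hence $\mathbb E\big[|\psi(g_{ij})\psi(g_{ik})|\mid Y\big]\le b^{-2}+\lambda^2R_{jk}^2$. By (13),
$$\mathbb E\sum_i\|T_{i\cdot}\|_1^2\le\frac1n\sum_{j,k}\mathbb E\,w_jw_k(b^{-2}+\lambda^2R_{jk}^2)\le\frac{\kappa^2rn}{b^2}+O(n+r).$$
Thus $\mathbb E\Lambda(T)\le(2\kappa^2/b^2+o(1))rN$, as required.

*The bound on $Z:=T-A'$.* The function $\psi(x)-x$ is odd and orthogonal to $x$. It therefore has an expansion $\sum_{p\ge3}c_pH_p$ with $\sum c_p^2=O(1)$, and
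$$\mathbb E[Z^TZ\mid Y]=\frac1n\sum_{p\ge3}c_p^2\,\big(w_jw_kR_{jk}^p\big)_{j,k}.$$
By the Schur product theorem, entrywise multiplication by a correlation matrix does not increase the norm of a positive semidefinite matrix. So each matrix $(w_jw_kR_{jk}^p)$ has norm at most that of the one with $p=3$.

That one is the Gram matrix of the independent vectors $\zeta_j=w_jz_j^{\otimes3}\in\mathbb R^{r^3}$. By (13),
$$\|\mathbb E\zeta_1\zeta_1^T\|^2\le\|\mathbb E\zeta_1\zeta_1^T\|_F^2=\mathbb E\langle\zeta_1,\zeta_2\rangle^2=O(1/r).$$
Also $\mathbb E\max_j\|\zeta_j\|^2=O(r+\log n)$. Inequality (12) now gives
$$\mathbb E\big\|\mathbb E[Z^TZ\mid Y]\big\|=O\Big(\frac1{\sqrt r}+\frac{(r+\log n)\log n}n\Big)=o(1).$$

The rows of $Z$ satisfy
$$\|Z_{i\cdot}\|^2\le\frac2{Nn}\Big(\lambda^2\sum_jw_j^2+\kappa^2\|Y\|^2\|x_i\|^2\Big).$$
Since $\mathbb E\|Y\|^2=O(n)$ and $\mathbb E\max_i\|x_i\|^2=O(r+\log N)$, we get $\mathbb E\max_i\|Z_{i\cdot}\|^2=O((r+\log N)/N)$. Apply (12) to these rows conditionally on $Y$, and then take expectations:
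$$\mathbb E\|Z\|^2\le o(1)+O\Big(\frac{(r+\log N)\log n}N\Big)=o(1).$$
Hence $\|T-A\|\to0$ in probability. ∎
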